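# A complete set of inequalities for the Fused Gromov-Wasserstein distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the relations that hold between the Fused Gromov-Wasserstein (FGW) distances of finitely many structured objects. Vayer et al. proved a triangle inequality, relaxed by a factor $2^{q-1}$. Later work showed that $FGW^{1/q}$ is a metric, of nonnegative curvature when $q=2$ and the features are Hilbertian. We determine **all** such relations: for every exponent, every feature space and every number of objects, we characterize the closure of the set of FGW distance matrices. For $q=2$ and Hilbertian features, the answer is an explicit family of linear inequalities, indexed by positive semidefinite matrices on trees. A matrix satisfying them becomes exactly an FGW matrix once any positive constant is added off the diagonal. An example built on a projective plane shows that the family is strictly stronger than the curvature inequalities and than all tree comparisons.

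## 1. Introduction

Many methods for learning on graphs see a dataset only through its matrix of pairwise distances. Nearest neighbors, distance-based kernels and multidimensional scaling are of this kind. Their guarantees rest on the inequalities that this matrix is known to satisfy. We ask what these inequalities are for the FGW distance of Vayer et al. (2019).

**Inequalities between FGW distances.** The metric theorem of Vayer et al. (2019, Theorem 3.2) identifies the pairs on which $FGW$ vanishes and proves
$$FGW(\mu_1,\mu_3)\le 2^{q-1}\big(FGW(\mu_1,\mu_2)+FGW(\mu_2,\mu_3)\big).\tag{1}$$
The framework of Bauer et al. (2024) strengthens (1) to the triangle inequality for $FGW^{1/q}$. For $q=2$, Sturm (2012) proved that the Gromov-Wasserstein distance of Mémoli (2011) has nonnegative Alexandrov curvature. Bauer et al. (2026) classify the curvature bounds of a class of spaces that includes FGW, using a submetry from a Lebesgue space. All these results give necessary conditions on a distance matrix.

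**Finite subsets of transportation spaces.** Lebedeva et al. (2019) introduced *tree comparisons*, which extend the curvature condition and hold in every target of a submetry from a Hilbert space. Andoni et al. (2018) proved Markov type inequalities for Wasserstein spaces. They also showed that, for $q>1$, the $1/q$-th power of any finite metric embeds almost isometrically in the $q$-Wasserstein space over $\mathbb R^3$. Zolotov (2019) showed that Euclidean $2$-Wasserstein spaces and quotients of Euclidean spaces by finite groups have the same finite subsets, up to arbitrarily small distortion. He called these *finite flat spaces*. We know of no earlier complete list of inequalities for them or for FGW.

**Contributions.** After introducing labeled trees (Section 2), we replace (1) by a condition that is necessary and, up to an arbitrarily small error, sufficient (Theorem 3.1). For $q=2$, the case for which Vayer et al. develop their solver, we turn it into explicit inequalities (Theorem 3.3). No further continuous, non-strict inequality can be added to this list. Section 4 shows that the list does not follow from tree comparisons. All proofs are in the supplementary material.

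**Notations.** We fix $N\ge2$, $q\in[1,\infty)$, $\alpha\in(0,1]$ and a nonempty metric space $(\Omega_f,d)$ of features. We write $[N]=\{1,\dots,N\}$. The set of symmetric nonnegative $N\times N$ matrices with zero diagonal is $\mathcal D_N$. For $D\in\mathcal D_N$, the largest entry is $\|D\|$, and $D^{+\eta}$ is obtained by adding $\eta$ to every off-diagonal entry.

## 2. Structured data and labeled trees

A *structured datum* $\mu=(h,a,C)$ consists of a positive probability vector $h$ on a finite set of nodes, features $a_i\in\Omega_f$, and a distance matrix $C$ on the nodes. On $\mathcal Z=\Omega_f\times\mathbb R$, put
$$c\big((a,x),(b,y)\big)=(1-\alpha)\,d(a,b)^q+\alpha|x-y|^q .$$
For $\mu=(h,a,C_1)$ and $\nu=(g,b,C_2)$,
$$FGW(\mu,\nu)=\min_{\pi\in\Pi(h,g)}\sum_{i,j,k,l}c\big((a_i,C_1(i,k)),(b_j,C_2(j,l))\big)\,\pi_{ij}\pi_{kl},\tag{2}$$
where $\Pi(h,g)$ is the set of couplings. As in Vayer et al. (2019), no root is taken. A matrix $D\in\mathcal D_N$ is **realizable** if $D_{st}=FGW(\mu_s,\mu_t)$ for some structured data $\mu_1,\dots,\mu_N$.

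A *word* from $s_0$ to $s_k$ is a sequence $w=s_0s_1\dots s_k$ in $[N]$ whose consecutive letters differ. Its length is $|w|=k\ge0$, and we set $D(w)=D_{s_0s_k}$. The word is *reduced* if also $s_i\ne s_{i+2}$ for all $i$.

A *labeled tree* is a tree with a map $\ell$ from its vertices to $[N]$, such that adjacent vertices have different labels. The labels along the path from $u$ to $v$ form a word $w(u,v)$.

The reduced words starting with $s$ form a labeled tree $T_s$, in which a word is adjacent to its one-letter extensions and is labeled by its last letter. This is the universal cover of the complete graph on $[N]$. The words of length at most $R$ form a finite subtree $T_s^R$.

For $s\ne t$, define the *change of root* $\rho_{st}:T_s\to T_t$ as follows. It deletes the first letter of $w$ if $w$ begins with $st$, and otherwise writes $t$ in front of $w$. It is an isomorphism of labeled trees, with inverse $\rho_{ts}$. For a given $R\ge1$, the subtree
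$$O_{st}=\{w\in T_s^R:\ \rho_{st}w\in T_t^R\}$$
is mapped by $\rho_{st}$ onto $O_{ts}$.

## 3. Characterization of FGW distance matrices

### 3.1 Tree models

A **model of depth $R\ge1$** for $D\in\mathcal D_N$ consists of one $\mathcal Z$-valued random family $(Z^s_w)_{w\in T_s^R}$ for each $s\in[N]$. The features take finitely many values, the real coordinates have finite $q$-th moments, and:

* **(M1)** for $s\ne t$, the families $(Z^s_w)_{w\in O_{st}}$ and $(Z^t_{\rho_{st}w})_{w\in O_{st}}$ have the same law;
* **(M2)** $\mathbb E\,c(Z^s_s,Z^s_w)\ge D(w)$ for all $w\in T_s^R$, with equality when $|w|=1$.

Both conditions are linear in the laws. They involve neither graphs nor a minimization over couplings.

**Theorem 3.1 (Characterization).** *Let $D\in\mathcal D_N$.*

1. *If $D$ is realizable, it has a model of every depth.*
2. *If $D$ has a model of depth $R$, then $D^{+\eta}$ is realizable for every $\eta>\|D\|/R$. If the model uses a single feature value, the realizing data can be chosen to do so too.*

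*In particular, $D$ is a limit of realizable matrices if and only if it is a limit of matrices having models of every depth.*

Depth 2 already gives the known triangle inequalities. Indeed, $c^{1/q}$ satisfies the triangle inequality. Minkowski's inequality for $Z^1_1,Z^1_{12},Z^1_{123}$ then gives $D_{13}^{1/q}\le D_{12}^{1/q}+D_{23}^{1/q}$, which implies (1).

A mixture of models is a model for the corresponding convex combination. So the closure of the set of realizable matrices is convex for every feature space, although problem (2) is not convex.

The next consequence is an exact, feature-free counterpart of the universality theorem of Andoni et al. (2018).

**Corollary 3.2 (Metrics are realizable).** *If $D\in\mathcal D_N$ satisfies the triangle inequality, then $D^{+\eta}$ is realizable with constant features for every $\eta>0$. For $q=1$, the limits of realizable matrices are therefore exactly the pseudometrics.*

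### 3.2 The quadratic case

Let $T$ be a finite labeled tree. Let $Q$ be a symmetric positive semidefinite matrix, indexed by the vertices of $T$, whose rows sum to zero. For a word $w$, put
$$Q[w]=\sum_{(u,v):\ w(u,v)=w}Q_{uv}.$$
We call $Q$ *admissible* if $Q[w]\ge0$ whenever $|w|\ge2$. The **tree inequality** of an admissible $Q$ is
$$\sum_{u,v}Q_{uv}\,D_{\ell(u)\ell(v)}\le0.\tag{3}$$

**Theorem 3.3 (The tree inequalities are complete).** *Let $q=2$, and let $\Omega_f$ be a subset of a Hilbert space.*

1. *Every realizable matrix satisfies all tree inequalities.*
2. *Let $R\ge1$. If $D\in\mathcal D_N$ satisfies the tree inequalities on the single tree $T_1^{R+1}$, then $D^{+\eta}$ is realizable with constant features for every $\eta>\|D\|/R$.*

*Hence the following are equivalent: $D$ satisfies all tree inequalities; $D^{+\eta}$ is realizable for all $\eta>0$; $D$ is a limit of realizable matrices.*

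The triangle and curvature inequalities come from stars. Take a center $o$, leaves $v_i$ and a probability vector $\lambda$. Let $Q=zz^\top$, where $z_o=1$ and $z_{v_i}=-\lambda_i$. Then (3) reads
$$\sum_{i,j}\lambda_i\lambda_j\,FGW(\mu_i,\mu_j)\le2\sum_i\lambda_i\,FGW(\mu_o,\mu_i).\tag{4}$$
Two leaves of equal weight give (1) for $q=2$. Optimizing the two weights gives the triangle inequality for $FGW^{1/2}$. With any number of leaves, (4) is the inequality that characterizes nonnegative curvature among complete geodesic spaces (Sturm, 1999).

Searching for a violated inequality on $T_1^{R+1}$ is a semidefinite program whose size depends only on $N$ and $R$. A violation excludes realizations by data of any size. If there is none, $D$ is within $\|D\|/R$, entrywise, of the closure of the realizable matrices.

### 3.3 Graphs and flat quotients

The same list applies to plain graphs, and it gives an intrinsic description of Zolotov's finite flat spaces.

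**Corollary 3.4.** *For $q=2$ and $D\in\mathcal D_N$, the following are equivalent.*

* *(a) $D$ satisfies all tree inequalities.*
* *(b) $D$ is a limit of positive multiples of FGW matrices of connected simple graphs, with uniform weights, constant features and shortest-path structure matrices.*
* *(c) $D$ is a limit of matrices of squared distances in quotients of Euclidean spaces by finite groups of isometries.*

## 4. Illustration on a projective plane

Following Lebedeva et al. (2019), $\sqrt D$ satisfies *all tree comparisons* if the following holds. For every finite tree and every map $\ell$ from its vertices to $[N]$, there are points $x_v$ in a Hilbert space with
$$\|x_u-x_v\|^2\ge D_{\ell(u)\ell(v)}\quad\text{for all }u,v,$$
with equality on edges. This is the condition obtained by lifting trees through a submetry from a Hilbert space.

Tree comparisons imply (3) when $Q_{uv}\ge0$ for *each* pair of distinct non-adjacent vertices, so they imply (4). Admissibility asks for this sign only after summing over all pairs with the same word. The next result shows that this difference matters.

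Let $[N]$ index the points and the lines of the projective plane over $\mathbb F_{71}$. For $s\ne t$, set
$$D_{st}=\begin{cases}1&\text{for a point and a line through it},\\ 1.96&\text{for two points, or two lines},\\ 3.06&\text{for a point and a line missing it}.\end{cases}$$

**Theorem 4.1 (Tree comparisons are not sufficient).** *The metric $\sqrt D$ satisfies all tree comparisons. For $q=2$ and Hilbertian features, $D$ is not a limit of realizable matrices, and so it violates a tree inequality.*

## 5. Discussion and conclusion

We have replaced the relaxed triangle inequality by a description of the closure of all FGW distance matrices. For $q=1$, nothing can be added to the triangle inequality. For $q=2$ and Hilbertian features, the full list is (3).

For other exponents, our criterion is a linear condition on probability laws, and we do not reduce it to a finite-dimensional program. We also do not decide which boundary matrices are exactly realizable. The data we construct are very large, and the number of nodes actually needed remains to be determined.

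## 6. Supplementary Material

### 6.1 Necessity

We iterate the classical gluing of couplings, which also underlies (1).

Let $\mu_s=(h^s,a^s,C_s)$ realize $D$. Choose optimal couplings $\pi^{st}$ with $\pi^{ts}=(\pi^{st})^\top$. On a finite labeled tree, consider random nodes $(I_v)_v$ with law
$$\mathbb P(I_v=i_v\text{ for all }v)=\prod_v h^{\ell(v)}_{i_v}\prod_{\text{edges }uv}\frac{\pi^{\ell(u)\ell(v)}_{i_ui_v}}{h^{\ell(u)}_{i_u}\,h^{\ell(v)}_{i_v}}.\tag{5}$$
Summing over the index of a leaf gives the same formula for the tree without that leaf. So (5) is a probability law, and its marginal on any subtree is again given by (5).

Let $(I'_v)_v$ be an independent copy, and set
$$Z_v=\big(a^{\ell(v)}_{I_v},\ C_{\ell(v)}(I_v,I'_v)\big).$$

**Lemma 6.1.** *There is a function $K$ on words, independent of the tree, such that $\mathbb E\,c(Z_u,Z_v)=K(w(u,v))$. It satisfies $K(w)\ge D(w)$, with equality when $|w|\le1$.*

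*Proof.* The law of $(I_u,I_v)$ is a coupling of $h^{\ell(u)}$ and $h^{\ell(v)}$. Applying (5) to the path from $u$ to $v$ shows that it depends only on $w(u,v)$. The expectation is the objective of (2) at this coupling. The coupling is optimal when $u$ and $v$ are equal or adjacent. ∎

*Proof of Theorem 3.1(1).* Use this construction on each $T_s^R$. Condition (M1) holds because $\rho_{st}$ is an isomorphism between the labeled subtrees $O_{st}$ and $O_{ts}$. Condition (M2) is Lemma 6.1. ∎

*Proof of Theorem 3.3(1).* Here $c(z,z')=\|Jz-Jz'\|^2$, where $J(a,x)=(\sqrt{1-\alpha}\,a,\sqrt\alpha\,x)$. For admissible $Q$, Lemma 6.1 gives
$$\sum_{u,v}Q_{uv}D_{\ell(u)\ell(v)}=\sum_wQ[w]D(w)\le\sum_wQ[w]K(w)=\mathbb E\sum_{u,v}Q_{uv}\|JZ_u-JZ_v\|^2 .$$
Since the rows of $Q$ sum to zero, the last sum equals $-2\sum_{u,v}Q_{uv}\langle JZ_u,JZ_v\rangle$. This is nonpositive because $Q$ is positive semidefinite. ∎

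### 6.2 Sufficiency

The proof has three steps. We turn a model into permutations of a finite set, we penalize long words, and we encode the resulting group in a structure matrix.

A *system of permutations* of a finite set is a family $(\varphi_{st})_{s\ne t}$ of permutations with $\varphi_{ts}=\varphi_{st}^{-1}$. For $w=s_0\dots s_k$, put $\varphi_w=\varphi_{s_{k-1}s_k}\circ\dots\circ\varphi_{s_0s_1}$. This is the identity when $k=0$.

#### 6.2.1 From a model to permutations

The matching argument below is the one used to approximate invariant processes on free groups by periodic ones (Bowen, 2003; see also Lubotzky and Shalom, 2004).

**Lemma 6.2.** *Suppose that $D$ has a model of depth $R$, and let $\varepsilon>0$. There are a finite set $X$, a system $(\varphi_{st})$ of permutations of $X$, and maps $f_s:X\to\mathcal Z$ with the following property. For a word $w$ from $s$ to $t$, let*
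$$\kappa(w)=\frac1{|X|}\sum_{x\in X}c\big(f_s(x),f_t(\varphi_wx)\big).$$
*Then $\kappa(st)\le D_{st}+\varepsilon$, and $\kappa(w)\ge D(w)-\varepsilon$ for every reduced $w$ with $|w|\le R$. Only features occurring in the model are used.*

*Proof.* Round every real coordinate toward zero to a multiple of $1/j$, and clip it to $[-j,j]$. This preserves (M1). By dominated convergence, for large $j$ it changes each expectation in (M2) by less than $\varepsilon/2$. All variables now take values in one finite set $\mathcal Z_0$.

The tuples of laws on $\mathcal Z_0^{T_s^R}$, $s\in[N]$, that satisfy (M1) form a polytope defined over $\mathbb Q$. Rational points are dense in it. We may therefore assume that all probabilities are rational, at the price of a further error $\varepsilon/2$.

Let $|X|$ be a common denominator. Choose maps $F_s:X\to\mathcal Z_0^{T_s^R}$ that send the uniform law to these laws. For $s<t$, condition (M1) says that each pattern on $O_{st}$ occurs equally often in $F_s$ and, after the change of root, in $F_t$. Hence there is a permutation $\varphi_{st}$ with
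$$F_s(x)_w=F_t(\varphi_{st}x)_{\rho_{st}w}\qquad(x\in X,\ w\in O_{st}).$$
Its inverse $\varphi_{ts}$ satisfies the same identity with $s$ and $t$ exchanged.

Put $f_s(x)=F_s(x)_s$. A reduced word $w=s_0\dots s_k$ with $1\le k\le R$ lies in $O_{s_0s_1}$, and $\rho_{s_0s_1}w=s_1\dots s_k$. Induction on $k$ gives $F_{s_0}(x)_w=f_{s_k}(\varphi_wx)$. So $\kappa(w)$ is within $\varepsilon$ of the original expectation in (M2). ∎

#### 6.2.2 Penalizing long words

Lemma 6.2 gives no control on long words, and these could produce cheap couplings. To exclude them, we record the parity with which a walk crosses each edge of a finite cover. This is the wall structure of the mod 2 homology cover, as used by Arzhantseva et al. (2012).

**Lemma 6.3.** *Let $(\varphi_{st})$ be a system of permutations of $X$. There are a nonempty finite set $Y$, a system $(\psi_{st})$ of permutations of $Y$, and functions $g_m:Y\to\mathbb R$ depending continuously on $m\in\mathcal D_N$, such that*
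$$\lambda_m(w)=\sum_{y\in Y}|g_m(y)-g_m(\psi_wy)|^q$$
*has the following properties.*

1. *$\lambda_m(st)=m_{st}$.*
2. *For every word $w$ from $s$ to $t\ne s$, there is a reduced word $w'=r_0\dots r_k$ from $s$ to $t$ with $\varphi_{w'}=\varphi_w$ and $\lambda_m(w)\ge\sum_{i=1}^k m_{r_{i-1}r_i}$.*

*Proof.* Let $G$ be the symmetric group of $X$. Consider the graph on $[N]\times G$ whose edge set $\mathcal E$ consists of the pairs $\{(s,\gamma),(t,\varphi_{st}\gamma)\}$ with $s\ne t$. Give such an edge $e$ the weight $m_e=m_{st}$. The group $G$ acts on this graph by right multiplication, preserving the weights.

Each vertex $(s,\gamma)$ has exactly one neighbor above each $t\ne s$. So a word $w$ from $s$ to $t$ lifts to a unique walk starting at $(s,\mathrm{id})$, and this walk ends at $(t,\varphi_w)$. Let $n_w(e)$ be the number of times it crosses $e$.

Put $Y=\mathcal E\times\{0,1\}$ and $e_{st}=\{(s,\mathrm{id}),(t,\varphi_{st})\}$. Define
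$$\psi_{st}(e,b)=\big(e\varphi_{st}^{-1},\ b+\mathbf 1_{e=e_{st}}\bmod2\big),\qquad g_m(e,b)=b\,(m_e/2)^{1/q}.$$
Since $e_{st}\varphi_{st}^{-1}=e_{ts}$, we have $\psi_{ts}=\psi_{st}^{-1}$.

For $w=s_0s_1\dots$, the $(i+1)$-th edge of the lifted walk is $e_{s_is_{i+1}}\varphi_{s_0\dots s_i}$. By induction on the length,
$$\psi_w(e,b)=\big(e\varphi_w^{-1},\ b+n_w(e)\bmod2\big).$$
Therefore $\lambda_m(w)=\sum_{e:\ n_w(e)\text{ odd}}m_e$, which proves the first claim.

If $s\ne t$, the edges with $n_w(e)$ odd form a graph whose only vertices of odd degree are $(s,\mathrm{id})$ and $(t,\varphi_w)$. These two vertices lie in the same component, so a simple path of such edges joins them. Its projection to $[N]$ is a reduced word $w'$ with the required properties. ∎

#### 6.2.3 Encoding a group in the structure

Let $X$ and $Y$ be nonempty finite sets. Let $\Gamma$ be a group of permutations of $U=X\sqcup Y$ that preserves both parts. For pairs $F=(f,g)$, with $f:X\to\mathcal Z$ and $g:Y\to\mathbb R$, define
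$$\Delta(F,F')=\min_{\gamma\in\Gamma}\Big[\frac1{|X|}\sum_{x}c\big(f(x),f'(\gamma x)\big)+\sum_y|g(y)-g'(\gamma y)|^q\Big].\tag{6}$$
Let $\mathcal K$ be the compact set of pairs whose features lie in a given finite set and whose real coordinates lie in a given compact interval.

**Lemma 6.4.** *For every $\varepsilon>0$, there are structured data $(\mu_F)_{F\in\mathcal K}$ such that $FGW(\mu_F,\mu_{F'})$ is continuous on $\mathcal K^2$ and differs from $\Delta(F,F')$ by at most $\varepsilon$. Their features lie in the given finite set.*

*Proof.* We first build a space with prescribed symmetries, in the manner of Frucht (1939). Its nodes are $\{o\}\sqcup X\sqcup Y\sqcup\Gamma$.

Fix $\theta\in(0,1)$ with $\theta\max_{\mathcal K^2}\Delta\le\varepsilon/2$. Give each node the weight $p_o$, $p_X$, $p_Y$ or $p_\Gamma$, according to its part. Choose these four numbers positive and pairwise distinct, with total mass one and $|X|p_X=1-\theta$.

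Choose an injection $\iota:U\to[2,3]$. Define a distance matrix $B$ by
$$B(\gamma,u)=B(u,\gamma)=\iota(\gamma^{-1}u)\qquad(\gamma\in\Gamma,\ u\in U),$$
with all other off-diagonal entries equal to $2$.

Each $\gamma\in\Gamma$ extends to a weight-preserving isometry of $B$, which fixes $o$ and acts on $\Gamma$ by left multiplication. Conversely, let $\tau$ be a weight-preserving isometry. It preserves the four parts. With $\gamma=\tau(\mathrm{id})$, we get
$$\iota(u)=B(\mathrm{id},u)=B(\gamma,\tau u)=\iota(\gamma^{-1}\tau u).$$
So $\tau$ agrees with $\gamma$ on $U$.

We now define $\mu_F$. A node $x\in X$ carries the feature of $f(x)$. All other nodes carry one fixed feature from the given set. Let $P_F$ be the symmetric matrix that vanishes except at the entries
$$P_F(o,x)=(2p_o)^{-1/q}\,r_f(x),\qquad P_F(o,y)=\Big(\frac{1-\theta}{2\alpha p_op_Y}\Big)^{1/q}g(y)$$
and their transposes, where $r_f(x)$ is the real coordinate of $f(x)$. The structure matrix of $\mu_F$ is $\Lambda B+P_F$.

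For large $\Lambda$, uniformly in $F$, the off-diagonal entries of this matrix are positive and within a factor $2$ of each other. It is then a distance matrix. Continuity of $FGW(\mu_F,\mu_{F'})$ holds because (2) minimizes a jointly continuous function over a fixed compact set.

Consider the coupling induced by a weight-preserving isometry of $B$ that agrees with $\gamma$ on $U$. The terms in $\Lambda$ cancel, and its cost is $1-\theta$ times the bracket in (6). Thus
$$FGW(\mu_F,\mu_{F'})\le(1-\theta)\Delta(F,F').\tag{7}$$

It remains to show that the gap in (7) tends to zero uniformly as $\Lambda\to\infty$. Otherwise, by compactness, it stays bounded below along a sequence with $\Lambda_n\to\infty$, $F_n\to F$, $F'_n\to F'$, and optimal couplings $\pi^n\to\pi$.

The costs and the matrices $P_F$ are bounded, and $\alpha>0$. Minkowski's inequality therefore gives
$$\sum_{i,j,k,l}|B(i,k)-B(j,l)|^q\,\pi^n_{ij}\pi^n_{kl}=O(\Lambda_n^{-q}).$$
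So $B(i,k)=B(j,l)$ whenever $\pi_{ij}\pi_{kl}>0$. In particular, $i=k$ if and only if $j=l$. Hence $\pi$ is induced by a weight-preserving isometry $\tau$.

In the cost of $\pi^n$, keep only the terms with $j=\tau i$ and $l=\tau k$. The discarded terms are nonnegative. The remaining terms do not contain $\Lambda_n$, and their sum tends to the cost of $\tau$ for $(F,F')$. That cost is at least $(1-\theta)\Delta(F,F')$. Since $\Delta$ is continuous, the gap tends to zero, a contradiction. ∎

#### 6.2.4 Proof of Theorem 3.1(2)

Since $R\eta>\|D\|$, we can choose $\varepsilon>0$ with
$$6\varepsilon\le\eta,\qquad(2R+4)\varepsilon\le R\eta-\|D\|.\tag{8}$$
Let $\mathcal M\subset\mathcal D_N$ be the cube of matrices with off-diagonal entries in $[\eta-2\varepsilon,\eta+2\varepsilon]$.

Apply Lemmas 6.2 and 6.3. Let $\Phi_{st}$ act on $X\sqcup Y$ as $\varphi_{st}$ on $X$ and as $\psi_{st}$ on $Y$, and put $\Phi_{11}=\mathrm{id}$. Define
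$$\Gamma=\{\Phi_w:\ w\text{ a word from }1\text{ to }1\},\qquad F_s^m=(f_s,g_m)\circ\Phi_{1s}.$$
Concatenation and reversal of words show that $\Gamma$ is a group. They also show that $\Phi_{1t}\Gamma\Phi_{1s}^{-1}$ is the set of all $\Phi_w$ with $w$ a word from $s$ to $t$. Changing variables by $\Phi_{1s}$ in (6), we obtain
$$\Delta(F_s^m,F_t^m)=\min_{w\text{ from }s\text{ to }t}\big[\kappa(w)+\lambda_m(w)\big].$$

**Approximate realization.** We claim that, for $m\in\mathcal M$ and $s\ne t$,
$$\big|\Delta(F_s^m,F_t^m)-D_{st}-m_{st}\big|\le\varepsilon.\tag{9}$$
The word $st$ gives the upper bound. For the lower bound, take any word $w$ from $s$ to $t$. Let $w'$ be the reduced word given by Lemma 6.3, and let $k$ be its length. Then $\kappa(w)=\kappa(w')$.

* If $k=1$, then $\kappa(w)\ge D_{st}-\varepsilon$ and $\lambda_m(w)\ge m_{st}$.
* If $2\le k\le R$, then $\kappa(w)\ge D_{st}-\varepsilon$, and (8) gives $\lambda_m(w)\ge2(\eta-2\varepsilon)\ge m_{st}$.
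* If $k>R$, then $\kappa(w)\ge0$, and (8) gives
$$\lambda_m(w)\ge(R+1)(\eta-2\varepsilon)\ge\|D\|+\eta+2\varepsilon\ge D_{st}+m_{st}.$$

This proves (9).

**Exact realization.** Apply Lemma 6.4 to a set $\mathcal K$ containing all $F_s^m$, with $s\in[N]$ and $m\in\mathcal M$. Let $H(m)$ be the FGW matrix of the data attached to $F_1^m,\dots,F_N^m$. The map $H$ is continuous, and by (9),
$$|H(m)_{st}-D_{st}-m_{st}|\le2\varepsilon .$$
Hence $m\mapsto m+D^{+\eta}-H(m)$ is a continuous map of $\mathcal M$ into itself. Brouwer's theorem gives a fixed point, at which $H(m)=D^{+\eta}$. The construction introduces no new feature values.

The last assertion of the theorem follows from parts 1 and 2 by letting $R\to\infty$. ∎

### 6.3 Completeness of the tree inequalities

*Proof of Theorem 3.3(2).* Let $T=T_1^{R+1}$. Choose $\delta>0$ with $\eta-\delta>(\|D\|+\delta)/R$. By Theorem 3.1(2), it suffices to construct a model of depth $R$ for $D^{+\delta}$ with a single feature value.

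**Separation.** Work in the space of symmetric zero-diagonal matrices indexed by $T$. Let $\mathcal N$ be the set of those $A$ for which $x^\top Ax<0$ whenever $x\ne0$ and $\sum_ux_u=0$. This is a nonempty open convex cone. Its closure contains every matrix $((x_u-x_v)^2)_{u,v}$.

Let $\mathcal A$ be the convex set of matrices with off-diagonal entries $K(w(u,v))$, where $K$ is invariant under reversal of words and
$$K(w)\ge D(w)+\delta\ \text{ for }|w|\ge1,\qquad\text{with equality for }|w|=1 .$$

Suppose that $\mathcal A\cap\mathcal N=\emptyset$. Then some nonzero symmetric zero-diagonal $Q$ satisfies $\langle Q,\cdot\rangle\le0$ on $\mathcal N$ and $\langle Q,\cdot\rangle\ge0$ on $\mathcal A$. Fill in the diagonal of $Q$ so that its rows sum to zero. This changes neither pairing.

For every real vector $x$,
$$-2x^\top Qx=\sum_{u,v}Q_{uv}(x_u-x_v)^2\le0 .$$
So $Q$ is positive semidefinite, and $\operatorname{tr}Q>0$ because $Q\neq0$.

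For $|w|\ge2$, the common value of $K$ on $w$ and on its reversal can be made arbitrarily large. Since $Q[\cdot]$ is invariant under reversal, this forces $Q[w]\ge0$. So $Q$ is admissible.

Now take $K(w)=D(w)+\delta$ for all $|w|\ge1$. Using (3),
$$0\le\sum_{u\ne v}Q_{uv}\big(D_{\ell(u)\ell(v)}+\delta\big)\le-\delta\operatorname{tr}Q<0 .$$
This contradiction shows that some $A\in\mathcal A$ lies in $\mathcal N$.

**A Gaussian model.** The form $-A$ is positive definite on the hyperplane $\sum_u x_u=0$. Hence $\Lambda\mathbf 1\mathbf 1^\top-A$ is positive definite for large $\Lambda$. Let $(G_u)_{u\in T}$ be a centered Gaussian vector with covariance $(\Lambda\mathbf 1\mathbf 1^\top-A)/(2\alpha)$. Then $\alpha\,\mathbb E(G_u-G_v)^2=A_{uv}$.

With the convention $\rho_{11}=\mathrm{id}$, each $\rho_{s1}$ embeds $T_s^R$ in $T$ as a labeled subtree. Fix $a_0\in\Omega_f$ and put
$$Z^s_w=(a_0,\ G_{\rho_{s1}w}).$$
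The covariance of two real coordinates depends only on the word read between the two vertices. Changes of root preserve this word, so (M1) holds.

Finally, for $1\le|w|\le R$ we have $\mathbb E\,c(Z^s_s,Z^s_w)=K(w)\ge D^{+\delta}(w)$, with equality if $|w|=1$. This is (M2).

The equivalences in the theorem follow, since the inequalities (3) pass to limits. ∎

### 6.4 Proofs of the corollaries

*Proof of Corollary 3.2.* Let $D'=D^{+\eta/2}$. Its triangle inequalities on distinct indices are strict. So, along every reduced word $w$ with $|w|\ge2$, the entries of $D'$ sum to more than $D'(w)$.

Fix $R$ and a large $\Lambda$. On $T_s^R$, put a fair bit at the root. Flip it independently across each edge, with probability $D'_{rt}/\Lambda$ if the edge has labels $r,t$. Use a constant feature, and take $(\Lambda/\alpha)^{1/q}$ times the bit as the real coordinate. The law on a subtree does not depend on the root, so (M1) holds.

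The expected cost along $w$ is $\Lambda$ times the probability of an odd number of flips. It equals $D'(w)$ when $|w|=1$, and it tends to the sum of $D'$ along $w$ as $\Lambda\to\infty$. So (M2) holds for large $\Lambda$.

Now apply Theorem 3.1(2) to $D'$ with $R>2\|D'\|/\eta$. For $q=1$, the reverse inclusion is (1). ∎

*Proof of Corollary 3.4.* Theorem 3.3(1) gives (b)⇒(a).

For (a)⇒(b), use Theorem 3.3 to approximate $D$ by the matrix of some data with constant features. Given one such datum $(h,a,C)$, join each pair of distinct nodes $i,k$ by a new path of $\lceil LC(i,k)\rceil$ edges. Then attach $\lceil Mh_i\rceil$ leaves to each node $i$.

The matrix $\lceil LC\rceil$ is a metric. So the graph distance between a leaf at $i$ and a leaf at $k$ differs from $LC(i,k)$ by at most $3$. As $M\to\infty$, the uniform mass of the leaves at $i$ tends to $h_i$.

Divide the graph distances by $L$, and couple the leaves with their base nodes, up to a vanishing mass. The FGW distance to the original datum tends to zero as $M\to\infty$ and then $L\to\infty$. Use the same $L$ for all $N$ data. The triangle inequality for $FGW^{1/2}$ then gives (b).

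For (a)⇒(c), use the models of Section 6.3, which have a single feature value. In that case (6) is the squared distance in the quotient of a Euclidean space by the finite group $\Gamma$. Estimate (9) gives (c) as $R\to\infty$ and $\delta,\eta\to0$.

For (c)⇒(a), represent each point of the quotient by the uniform measure on its orbit, as in Khot and Naor (2006). The $2$-Wasserstein distance between two such measures equals the quotient distance. Indeed, it is at least the distance between the orbits, and averaging a closest pair over the group attains this value.

Regard these measures as data with Euclidean features, zero structure matrices and $\alpha=1/2$. Then (2) is half the squared Wasserstein distance. Section 6.1 never uses that the structure matrices are distances, so (a) follows. ∎

### 6.5 The projective plane

*Proof of Theorem 4.1.* The incidence graph of the plane is bipartite and $72$-regular, with girth $6$ and diameter $3$. For $s,t$ at graph distance $j\geq1$, we have $D_{st}=\delta_j$, where $(\delta_1,\delta_2,\delta_3)=(1,\,1.96,\,3.06)$.

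**Tree comparisons hold.** We use a configuration that depends on a choice of root. The same idea separates equivariant from non-equivariant embeddings of free groups (Guentner and Kaminker, 2004).

Take a finite tree with a map $\ell$ to $[N]$. Contract the edges whose ends have equal labels; their ends will receive the same point. The *type* of a remaining edge is the graph distance $j\in\{1,2,3\}$ between its labels.

Root the tree, and take an orthonormal family of vectors $\xi_v,\zeta_v$, two for each vertex. Put the root at the origin. If $v$ is a child of $p$ through an edge of type $j$, set
$$x_v-x_p=A_j\xi_v+B_j\xi_p+H_j\zeta_p,$$
where
$$(B_1,H_1)=(0.1,\,0.1),\qquad(B_2,H_2)=(0.1,\,-0.6),\qquad(B_3,H_3)=(0,0),$$
and $A_j=(\delta_j-B_j^2-H_j^2)^{1/2}>1/2$.

An edge of type $j$ has squared length $\delta_j$, and disjoint edges have orthogonal increments. So the squared distance between the ends of a path with types $j_1,\dots,j_k$ is $\sum_i\delta_{j_i}$ plus one correction for each interior vertex.

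* At a vertex between its parent edge, of type $j$, and a child edge, of type $j'$, the correction is $2A_jB_{j'}\ge0$. It is at least $0.1$ if $j'\ne3$.
* At most one vertex lies between two child edges. There the correction is $-2(B_jB_{j'}+H_jH_{j'})$. This equals $-0.04$ for types $1,1$, then $0.1$ for types $1,2$, and $-0.74$ for types $2,2$. It is zero if a type is $3$.

Now let $k\ge2$, and let $S=\sum_ij_i$.

* If $S=2$, the squared distance is at least $1.96$. The end labels lie on the same side of the incidence graph, so their entry of $D$ is at most $1.96$.
* If $S=3$, the squared distance is at least $2.96+0.1$ when $k=2$, and at least $3+0.1-0.04$ when $k=3$. Both values equal $3.06=\|D\|$.
* If $S\ge4$, then $\delta_j\ge0.98j$ shows that the squared distance is at least $3.92-0.74>3.06$.

All tree comparisons therefore hold. The comparison for paths with three vertices shows in particular that $\sqrt D$ is a metric.

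**The matrix is not a limit of realizable ones.** Let $W$ be the transition matrix of the simple random walk on the incidence graph. We claim that every realizable $D'$ satisfies
$$\sum_{s,t}(W^3)_{st}D'_{st}\le3\sum_{s,t}W_{st}D'_{st}.\tag{10}$$
The proof is the Markov type argument of Ball (1992), applied to a lifted chain. Andoni et al. (2018) treat the Wasserstein case.

Use the notation of Section 6.1 for data realizing $D'$. On triples $(s,i,k)$, where $i$ and $k$ are nodes of $\mu_s$, define the Markov kernel
$$P\big((s,i,k),(t,j,l)\big)=W_{st}\,\frac{\pi^{st}_{ij}\,\pi^{st}_{kl}}{h^s_i\,h^s_k}.$$
It is reversible for the law $h^s_ih^s_k/N$. Put $F(s,i,k)=J(a^s_i,C_s(i,k))$.

For the stationary chain, the mean squared increment of $F$ after $n$ steps is $2\langle F,(I-P^n)F\rangle$. Since $1-x^3\le3(1-x)$ on $[-1,1]$, the spectral theorem shows that its value at $n=3$ is at most three times its value at $n=1$.

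The first coordinates of the chain follow the walk $W$. Given that they spell a word $w$, the mean squared increment is the quantity $K(w)$ of Lemma 6.1. It is at least $D'(w)$, with equality for one step. This proves (10), which also passes to limits.

Finally, a walk of three steps avoids backtracking with probability $(71/72)^2$. In that case it ends at graph distance $3$, and otherwise it ends at distance $1$. For our matrix $D$, inequality (10) divided by $N$ would read
$$1+2.06\,(71/72)^2\le3 .$$
The left side exceeds $3.003$. So $D$ is not a limit of realizable matrices, and by Theorem 3.3 it violates a tree inequality. ∎
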